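# WHAT A DIFFUSION PRIOR CAN CERTIFY: OPTIMAL STEERING BOUNDS FOR BAYESIAN EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimal experimental design (BOED) ranks experiments by their expected information gain (EIG). A recent proposal estimates EIG from the cost of steering a pretrained diffusion prior to the posterior, but that steering is intractable in general. We determine how much of the EIG any efficient algorithm can obtain from a diffusion prior. Steering only the *mean* is a convex problem, and we show that its cost bounds the EIG of a linear experiment from both sides, for every bounded prior. We then prove a matching barrier. For every finitely supported response law, the information that $N$ denoiser calls can be guaranteed to certify is at most the noiseless steering cost plus a logarithmic term. For example, exactly two thirds of the entropy of independent uniform ternary pixels is certifiable. For $k$ sensors of bounded signal-to-noise ratio, we find the optimal approximation ratios up to a logarithmic factor: $k^{1/2}$ for scoring a design and $k^{1/3}$ for choosing one. For fields with a fixed number of integer levels, both ratios are $O(\log k)$. The algorithms use a uniformly accurate denoiser and never sample a posterior. The lower bounds are unconditional query bounds.

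## 1 INTRODUCTION

BOED values an experiment by the mutual information between its outcome and the unknown parameters. This quantity is hardest to estimate for the most useful experiments. Contrastive lower bounds with $N$ prior samples cannot exceed $\log(N+1)$ (Foster et al., 2021), and an $O(\log N)$ ceiling applies to every distribution-free lower bound computed from samples (McAllester & Stratos, 2020). An array of $k$ informative sensors carries order $k$ nats, so sampling certifies a vanishing fraction of its information.

A diffusion prior offers more than samples, because it can be steered. Anonymous (2027) propose to estimate EIG from the energy of the guidance that moves the prior to the posterior. They combine the score–KL identity of Franzese et al. (2024) with the diffusion posterior sampling (DPS) approximation of Chung et al. (2023). Their error bound depends on the discrepancy between DPS and exact guidance. Exact guidance would solve posterior sampling, which is intractable even with exact prior scores (Bruna & Han, 2024; Moitra et al., 2026). This leaves two questions. How much information can *any* efficient method certify from a pretrained prior? How good a design can it choose?

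We answer both through one quantity: the least cost $K_\sigma$ of steering the prior until its mean response fits the true response. Our contributions are:

- **A steering cost with a guarantee for every bounded prior.** $K_\sigma$ is computable in polynomial time and bounds EIG from both sides (Theorem 2). A sequential version evaluates arbitrary adaptive policies (Theorem 5).
- **The exact limit of certification.** Access to a denoiser raises the $\log N$ ceiling by the noiseless steering cost $K_0$, and in the worst case by no more (Theorem 3 and Corollary 4). This holds separately for each response law, with leading constant one.
- **Optimal exponents for scoring and design.** Choosing a design is strictly easier than scoring one (Theorems 6 and 7, summarized in Table 1).

Table 1: Results for $k$ sensors whose responses are bounded by the noise level.

| Task | Achieved in polynomial time | Limit for efficient algorithms | Optimal ratio, up to $\log k$ |
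|---|---|---|---|
| Certify a design of EIG $\alpha k$ | $\alpha^2k/5$ | $O(\alpha^2k\log\frac1\alpha)$ | $k^{1/2}$ |
| Choose a design when the best has EIG $\alpha k$ | $\alpha^{3/2}k/20$ | $O(\alpha^{3/2}k\log\frac1\alpha)$ | $k^{1/3}$ |

Recent guarantees for non-Gaussian design depend on Fisher information matrices (Doumbouya et al., 2026) or on Christoffel functions (Rowbottom et al., 2026). Ours depend on the prior only through the range of the sensors. Appendix A gives a fuller comparison and credits the tools we use.

## 2 PROBLEM FORMULATION

### 2.1 BOED

The parameter $\theta\sim p$ lies in a known ball of radius $\rho$ in $\mathbb R^D$. An experiment returns
$$y=X+\sigma\zeta,\qquad X=A\theta,\qquad \zeta\sim\mathcal N(0,I).$$
We call $X$ the *response* and write $\mu$ for its law. The utility $\mathrm{EIG}=I(\theta;y)$ depends only on $\mu$ and $\sigma$. For $\sigma=0$ and finitely supported $\mu$, it is the entropy $H(X)$. Nonlinear simulators fit this model when the diffusion is trained jointly on the parameter and the simulator output.

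A *design* is a sequence of $k$ candidates from a finite family $\{A_\xi\}_{\xi\in\Xi}$, measured with independent noise. Repetitions are allowed. $\mathrm{OPT}$ is the largest EIG of such a design. Logarithms are natural, and $C$ denotes absolute constants.

### 2.2 Steering with Linear Guidance

**Diffusion prior.** The denoiser is $\mathsf D(v,t)=\mathbb E[\theta\mid\theta+\sqrt t\,\zeta=v]$. An *instance* is a prior together with a function $\widehat{\mathsf D}$ satisfying $\|\widehat{\mathsf D}-\mathsf D\|\le\varepsilon$ at every input. An algorithm of *budget* $N$ draws at most $N$ prior samples and makes at most $N$ adaptive calls to $\widehat{\mathsf D}$ at rational inputs. Our algorithms need inverse-polynomial $\varepsilon$. Our lower bounds allow unlimited computation between calls.

**Linear guidance.** Let $p_z(d\theta)\propto e^{z\cdot\theta}p(d\theta)$. Its denoiser is $\mathsf D(v+tz,t)$, so linear guidance is exact (Moitra et al., 2026). The score–KL identity expresses its KL divergence as a steering cost:
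$$D_{\rm KL}(p_z\|p)=\frac12\int_0^\infty\mathbb E_{v\sim p_z*\mathcal N(0,tI)}\frac{\|\mathsf D(v+tz,t)-\mathsf D(v,t)\|^2}{t^2}\,dt .$$

One call also gives the mean of $p_z$. Indeed, $\mathsf D(tz,t)$ is the mean of $p_z$ reweighted by $e^{-\|\theta\|^2/2t}$. Differentiating in $1/t$ shows that it is within $\rho^3/t$ of the mean of $p_z$, and we may take $t$ as large as we wish.

**The steering cost.** Define
$$\kappa_\sigma(x)=\min_q\Big\{D_{\rm KL}(q\|\mu)+\frac{\|x-\mathbb E_qX\|^2}{2\sigma^2}\Big\},\qquad K_\sigma=\mathbb E_\mu\,\kappa_\sigma(X).\tag{1}$$
As in DPS, the likelihood is evaluated at a mean. Let $\Lambda(h)=\log\mathbb E_\mu e^{h\cdot X}$. The following duality is standard.

**Proposition 1 (Dual form).** *For $\sigma>0$,*
$$\kappa_\sigma(x)=\max_h\big\{h\cdot x-\Lambda(h)-\tfrac12\sigma^2\|h\|^2\big\}.\tag{2}$$
*If $h(x)$ is the maximizer, the minimum in (1) is attained at $q_x\propto e^{h(x)\cdot X}\mu$, the response law of $p_{A^\top h(x)}$.*

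Write $\bar x(x)$ for the mean of $q_x$. As $\sigma\downarrow0$, $\kappa_\sigma$ increases to the Cramér transform $\Lambda^*(x)=\sup_h\{h\cdot x-\Lambda(h)\}$. Hence $K_\sigma\uparrow K_0:=\mathbb E_\mu\Lambda^*(X)$.

## 3 METHOD

We first bound EIG by the steering cost, then show that no algorithm can close the remaining gap, and finally turn to policies and design selection. Appendix B proves the guarantees and Appendix C proves the lower bounds.

### 3.1 Steering Bounds for Information Gain

**Theorem 2 (Two-sided bound).** *If $\|X\|\le R$ almost surely and $\sigma>0$, then*
$$K_\sigma\ \le\ \mathrm{EIG}\ \le\ K_\sigma+\frac R\sigma\sqrt{2K_\sigma}.$$

The steered law $q_X$ may be far from the posterior. However, the average of several draws from it approximates $X$, and each draw carries at most $K_\sigma$ nats about $X$. This yields the upper bound.

### 3.2 Monte Carlo Estimation

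The objective in (2) is $\sigma^2$-strongly concave and $(\sigma^2+R^2)$-smooth. Its gradient $x-\nabla\Lambda(h)-\sigma^2h$ costs one denoiser call. Gradient ascent with step $1/(\sigma^2+R^2)$ contracts by $R^2/(\sigma^2+R^2)$, so a gradient error $\varepsilon'$ displaces the iterates by at most $\varepsilon'/\sigma^2$.

The maximizer satisfies $\|h(x)\|\le2R/\sigma^2$. The value follows by quadrature from $\Lambda(h)=\int_0^1h\cdot\nabla\Lambda(sh)\,ds$. Finally, $0\le\kappa_\sigma(X)\le2R^2/\sigma^2$, so Hoeffding's inequality controls the average over prior samples.

Thus $\mathrm{poly}(R/\sigma,1/\delta)$ samples and calls estimate $K_\sigma$ within $\delta$ with probability $0.99$, provided $\varepsilon\|A\|/\sigma$ is inverse polynomial in the same quantities. The number of calls does not depend on $D$.

### 3.3 Error Analysis

The next theorem shows that information beyond the steering cost can be removed without any efficient algorithm noticing. It can also be removed from just one part $\varphi(X)$ of the response, which we will need for design.

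**Theorem 3 (Steering barrier).** *Let $\mu$ have finite support $\mathcal X$ in the ball of radius $R$ of $\mathbb R^m$. Let $N\ge2$ and $\varepsilon>0$, and set*
$$\beta=1+\max_{x\in\mathcal X}\log\frac1{\mu(x)},\qquad\Theta=Nm\beta(1+R/\varepsilon).$$
*There is an integer $L\le C(\beta+\log\Theta)$ with the following property. For every map $\varphi$ on $\mathcal X$ there is a random instance on the sphere of radius $R\sqrt L$ in $\mathbb R^{m+L}$, with response $X$ given by the first $m$ coordinates, such that:*

1. *$X\in\mathcal X$, and the conditional law of $X$ given $\varphi(X)$ is the same as under $\mu$.*
2. *With $\ell(c)=\max\{\Lambda^*(x):\varphi(x)=c\}$, every realization of the instance satisfies*
$$H(\varphi(X))\le\mathbb E_\mu\,\ell(\varphi(X))+C\log\Theta .$$
3. *For any two maps and any algorithm of budget $N$, the output laws on the two random instances are within $1/N$ in total variation.*

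A constant map gives response law exactly $\mu$. The identity map gives an indistinguishable instance of entropy at most $K_0(\mu)+C\log\Theta$.

Call an algorithm *sound* if, on every instance, its output is at most the EIG with probability at least $0.9$. The estimator of Section 3.2, minus $\delta$, is sound.

**Corollary 4 (Certifiable information).** *Let $\mu$ and $\Theta$ be as above, with $N\ge10$.*

*(a) For every $\sigma\ge0$ and every sound algorithm of budget $N$, there is an instance with response law $\mu$ on which the output is at most $K_0(\mu)+C\log\Theta$ with probability at least $0.8$.*

*(b) Consider noiseless experiments with $\|A\|\le1$ and response law $\mu^{\otimes b}$, as $b\to\infty$. Let $N$ and $1/\varepsilon$ lie between a suitable polynomial in $b$ and $e^{o(b)}$. The largest $c$ for which a sound algorithm outputs at least $(c-o(1))b$, with probability $0.9$ on every such instance, is exactly $K_0(\mu)$.*

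*(c) For $\sigma>0$, there is a law $\mu'$ on the convex hull of $\mathcal X$ with $\mathrm{EIG}(\mu')\ge\frac13(\mathrm{EIG}(\mu)-2K_\sigma(\mu))$ for which (a) holds with the bound $K_\sigma(\mu)+C\log\Theta$.*

Part (c) covers positive noise. Any law on which $K_\sigma$ badly underestimates EIG yields a law on which every efficient sound method does so too.

### 3.4 Sequential BOED and Design Selection

Normalize $\sigma=1$, and suppose $\|A_\xi\theta\|\le\Gamma$ for all candidates, with $\Gamma\ge1$. We track a history $\mathcal H_i=(\xi_1,y_1,\dots,\xi_i,y_i)$ by a single linear tilt. Starting from $z_0=0$, let $\hat x_i(\xi)$ be the computed mean of $A_\xi\theta$ under $p_{z_{i-1}}$, projected onto the ball of radius $\Gamma$. Update
$$z_i=z_{i-1}+\eta A_{\xi_i}^\top\big(y_i-\hat x_i(\xi_i)\big).\tag{3}$$
The increment is a likelihood gradient at the denoised prediction and costs one call. Let $\varepsilon'$ bound the error in the computed means, and set
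$$e_i=\mathbb E\|A_{\xi_i}\theta-\hat x_i(\xi_i)\|^2,\qquad\mathcal E=\sum_{i=1}^Te_i .$$
Both can be estimated from simulated rollouts.

**Theorem 5 (Adaptive policies).** *For every $T$-step adaptive policy and $0<\eta\le1/(2\Gamma^2)$,*
$$I(\theta;\mathcal H_T)\ \le\ \tfrac12\mathcal E\ \le\ \frac{I(\theta;\mathcal H_T)}\eta+\frac{\eta\Gamma^2T}2+2\Gamma\varepsilon'T .$$

**Design selection.** Fix an integer $r\ge2\Gamma$, and put $\eta=r^{-2}$ and $T=rk$.

1. For $i=1,\dots,T$, simulate (3) along the fixed list $\xi_1,\dots,\xi_{i-1}$. Append the candidate with the largest estimated value of $\mathbb E\|A_\xi\theta-\hat x_i(\xi)\|^2$.
2. Return $k$ independent uniform draws from the list.

**Theorem 6 (Design guarantee).** *For any $\delta>0$, this procedure runs in time polynomial in the input size, $k$, $r$ and $1/\delta$, and the returned design satisfies*
$$\mathbb E\,\mathrm{EIG}\ \ge\ \frac{\mathrm{OPT}-\Gamma^2k/(2r^2)-\delta}{2r+9\Gamma^2}.$$

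For $\Gamma=1$, taking $r=\lceil2k^{1/3}\rceil$ and $\delta=1$ gives $\mathbb E\,\mathrm{EIG}\ge\mathrm{OPT}/(15k^{1/3})-1$. If $\mathrm{OPT}\ge\alpha k$, taking $r=\lceil2/\sqrt\alpha\rceil$ and $\delta=\alpha k/8$ gives $\alpha^{3/2}k/20$.

For scoring, Theorem 2 with $R^2=k$ gives $1+\mathrm{EIG}\le(1+\sqrt k)(1+K_1)$. Since $K_1\le\mathrm{EIG}\le k/2$, it also gives $K_1\ge\alpha^2k/5$ whenever $\mathrm{EIG}\ge\alpha k$.

## 4 EXAMPLES

### 4.1 Independent Pixels

At a vertex $x$ of the convex hull of $\mathcal X$, we have $\Lambda^*(x)=\log(1/\mu(x))$. All the entropy of binary pixels is therefore certifiable.

For a uniform pixel on $\{-1,0,1\}$, we have $\Lambda^*(\pm1)=\log3$ and $\Lambda^*(0)=0$. By Corollary 4(b), the certifiable rate is exactly $\frac23\log3$, even with a subexponential number of calls.

For a uniform pixel on $\{0,\dots,q-1\}$, each $j\le(q-1)/2$ is the mean of the uniform law on $\{0,\dots,2j\}$. Hence $\Lambda^*(j)\le\log\frac q{2j+1}$, and by symmetry $K_0\le\frac2q\sum_{i\le q}\log\frac qi\le2$. At most two of the $\log q$ nats per pixel are certifiable.

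### 4.2 Sensors of Bounded Signal-to-Noise Ratio

**Theorem 7 (Optimal exponents).** *Let $d\ge4$ be a power of $4$, let $b\ge1$ be an integer, and put $\alpha=1/d$ and $\sigma=\Gamma=1$. Allow budget $N=10d^b$ and accuracy $\varepsilon=d^{-b}$. The instances below have dimension $O(bd)$, and their candidates are single coordinates.*

*(a) Let $k=bd^2$. For every sound algorithm, there are an instance and a design with $\mathrm{EIG}\ge\alpha k/8$ on which the output is at most $C\alpha^2k\log(1/\alpha)$ with probability at least $0.8$.*

*(b) Let $k=bd^{3/2}$. For every design algorithm, there is an instance with $\mathrm{OPT}\ge\alpha k/20$ on which the returned design has expected EIG at most $C\alpha^{3/2}k\log(1/\alpha)$.*

For fixed $\alpha$, the permitted budget is exponential in $k$. Taking instead $b$ to be a large constant covers any given polynomial budget and accuracy. This forces ratios $\Omega(k^{1/2}/\log k)$ for scoring and $\Omega(k^{1/3}/\log k)$ for design, which completes Table 1.

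### 4.3 Fields with Finitely Many Levels

The polynomial losses disappear when responses take well-separated values, as in multiphase media.

**Proposition 8 (Integer responses).** *Suppose every candidate has a scalar response in $\mathbb Z\cap[-\Gamma,\Gamma]$, and let $0\le\sigma\le\Gamma$. Write $K_\Gamma$ for the steering cost at noise level $\Gamma$. Every design satisfies*
$$K_\Gamma\le\mathrm{EIG}\le C(\Gamma^2K_\Gamma+1)\log(2k).$$
*With probability $0.99$, a polynomial-time algorithm finds a design with $\mathrm{OPT}\le C(\Gamma^2\,\mathrm{EIG}+1)\log(2k)$.*

## 5 DISCUSSION

**What steering measures.** The idea that steering effort measures information, proposed for BOED by Anonymous (2027), holds in a precise form: the cost of steering the mean is the information that a diffusion prior can be relied on to certify. Better guidance, or a policy or critic trained on generated samples, cannot remove the gap in general. Theorem 3 covers all such methods.

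**Why selection is easier than scoring.** A sound score must exhibit evidence that information is present. A design algorithm needs no such evidence. The proof of Theorem 6 compares (3) with the true posterior, which the algorithm never computes. It can therefore return designs that are more informative than it can verify.

**Limitations and future directions.** Our algorithms need the denoiser to be accurate at shifted inputs, which the usual score-matching loss does not guarantee. Theorem 6 competes with the best nonadaptive design, and we do not claim that its dependence on $\Gamma$ is optimal. The lower bounds treat the network as a black box and concern the worst prior with a given response law. The exact certifiable rate at positive noise and the logarithmic gaps in Table 1 remain open.

## A RELATED WORK

**Design with complex priors.** Greedy selection achieves a $1-1/e$ fraction of OPT when EIG can be evaluated (Krause & Guestrin, 2005). Theorem 7 shows that a diffusion prior cannot replace that assumption. Iollo et al. (2025) and Phillips et al. (2026) optimize designs with diffusion samplers and learned scores. Doumbouya et al. (2026) give two-sided EIG bounds whose gap reflects nonlinearity and non-Gaussianity. Rowbottom et al. (2026) treat arbitrary priors, but their guarantee concerns recovery by exact posterior sampling.

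**Complexity of steering.** Gupta et al. (2024), Bruna & Han (2024) and Moitra et al. (2026) prove hardness of posterior sampling. The last work also proves that linear tilts are tractable, and our algorithms rely on this. Xun & Price (2026) use planted random supports for score-query lower bounds on sampling. Theorem 3 extends the collision argument of McAllester & Stratos (2020) from samples to adaptive, uniformly accurate denoiser calls.

**Tools.** Problem (1) is maximum entropy on the mean (see Vaisbourd et al., 2022). The lower bound in Theorem 2 is the Donsker–Varadhan inequality with linear test functions. The upper bound adapts Maurey's sampling argument (Pisier, 1981). Update (3) is exponentiated gradient (Kivinen & Warmuth, 1997), and we combine its regret analysis with the bound of Barber & Agakov (2003). The weights in Theorem 3 follow the idea of sensitivity sampling (Langberg & Schulman, 2010). The quantity $\mathbb E\Lambda^*(X)$ also appears as a volume threshold for random polytopes (Dyer et al., 1992).

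## B DERIVATIONS

We use the Donsker–Varadhan (DV) inequality $\mathbb E_qf-\log\mathbb E_pe^f\le D_{\rm KL}(q\|p)$. We also use the following bound. If the noise in $y$ is independent of $(\theta,U)$, then for any function $f$,
$$I(\theta;y)\le I(\theta;U)+I(\theta;y\mid U)\le I(\theta;U)+\frac{\mathbb E\|X-f(U)\|^2}{2\sigma^2}.\tag{4}$$
The second step bounds the conditional information by the mean divergence from $\mathcal N(X,\sigma^2I)$ to $\mathcal N(f(U),\sigma^2I)$.

### B.1 The Two-Sided Bound

*Proof of Proposition 1.* For all $q$ and $h$,
$$D_{\rm KL}(q\|\mu)\ge h\cdot\mathbb E_qX-\Lambda(h),\qquad\frac{\|x-\mathbb E_qX\|^2}{2\sigma^2}\ge h\cdot(x-\mathbb E_qX)-\frac{\sigma^2\|h\|^2}2 .$$
The maximizer of (2) satisfies $x-\nabla\Lambda(h)=\sigma^2h$. For this $h$ and $q=q_x$, both inequalities are equalities. □

*Proof of Theorem 2.* The log-Laplace transform of $y$ is $\Lambda(h)+\sigma^2\|h\|^2/2$. By DV and (2), $\kappa_\sigma(x)\le D_{\rm KL}(\mathcal N(x,\sigma^2I)\,\|\,\mathrm{Law}(y))$. Averaging over $x\sim\mu$ gives $K_\sigma\le\mathrm{EIG}$.

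Given $\theta$, let $U$ consist of $J$ independent draws from $q_X$, and let $f(U)$ be their average. Put $S=\mathbb E D_{\rm KL}(q_X\|\mu)\le K_\sigma$. Comparison with the reference law $\mu^{\otimes J}$ gives $I(\theta;U)\le JS$. Also,
$$\mathbb E\|X-f(U)\|^2\le\mathbb E\|X-\bar x(X)\|^2+R^2/J .$$
By (4),
$$\mathrm{EIG}\le K_\sigma+(J-1)S+\frac{R^2}{2\sigma^2J}.$$
Take $J=\lceil R/(\sigma\sqrt{2K_\sigma})\rceil$, or let $J\to\infty$ if $K_\sigma=0$. □

If $\|X\|\le\Gamma$, then $\Lambda(h)\le h\cdot\mathbb EX+\Gamma^2\|h\|^2/2$. For $\sigma=1\le\Gamma$, (2) and Theorem 2 therefore give
$$\operatorname{tr}\operatorname{Cov}(X)\le2(1+\Gamma^2)K_1\le4\Gamma^2\,\mathrm{EIG}.\tag{5}$$

### B.2 Policies and Designs

**Lemma 9.** *Run (3) under any policy, with noise level $\sigma\in\{0,1\}$ and $\eta\Gamma^2\le1/2$. Let $\theta'\in\operatorname{supp}p$ be a random variable such that $(\theta,\theta')$ is independent of the measurement noises and the policy's randomness. Put $\bar\theta=\mathbb E[\theta'\mid\theta]$ and $S'=\mathbb E D_{\rm KL}(\mathrm{Law}(\theta'\mid\mathcal H_T)\|p)$. Then*
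$$\mathcal E\le\frac{2S'}\eta+2\sum_{i=1}^T\mathbb E\|A_{\xi_i}(\theta-\bar\theta)\|^2+\eta\Gamma^2\sigma^2T+4\Gamma\varepsilon'T .$$

*Proof.* Write $A_i=A_{\xi_i}$ and $\hat x_i=\hat x_i(\xi_i)$. Let $x_i$ be the exact mean of $A_i\theta$ under $p_{z_{i-1}}$, and let $\psi_i$ be its centered log-Laplace transform. With $v_i=y_i-\hat x_i$,
$$\log\frac{dp_{z_T}}{dp}(\theta')=\sum_i\big[\eta\,v_i\cdot(A_i\theta'-x_i)-\psi_i(\eta v_i)\big].$$
By DV conditionally on $\mathcal H_T$, the left side has expectation at most $S'$.

Both $\psi_i$ and its gradient vanish at zero. Its Hessian is a covariance matrix of trace at most $\Gamma^2$. Thus $\psi_i(v)\le\Gamma^2\|v\|^2/2$, and the heat equation gives $\mathbb E_\zeta\psi_i(v+\eta\sigma\zeta)\le\psi_i(v)+\eta^2\sigma^2\Gamma^2/2$. Consequently,
$$\mathbb E\psi_i(\eta v_i)\le\tfrac12\eta^2\Gamma^2(e_i+\sigma^2)\le\tfrac14\eta e_i+\tfrac12\eta^2\Gamma^2\sigma^2 .$$
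By independence and $a\cdot a'\le\|a\|^2/4+\|a'\|^2$,
$$\mathbb E\,v_i\cdot(A_i\theta'-x_i)=\mathbb E(A_i\theta-\hat x_i)\cdot(A_i\bar\theta-x_i)\ge\tfrac34e_i-\mathbb E\|A_i(\theta-\bar\theta)\|^2-2\Gamma\varepsilon' .$$
Sum over $i$ and rearrange. □

*Proof of Theorem 5.* As in (4), $I(\theta;y_i\mid\mathcal H_{i-1},\xi_i)\le e_i/2$. The chain rule gives the first inequality. The second is Lemma 9 with $\theta'=\theta$. □

*Proof of Theorem 6.* Fix the list, and suppose each selection is within $\delta'$ of the maximum. Let $F(j)$ be the expected EIG of $j$ uniform draws from the list, and write $F=F(k)$.

**Step 1 (Information in the list).** Outcomes are independent given $\theta$, so conditioning on further outcomes cannot increase the information in a new one. The increments of $F(\cdot)$ are therefore nonincreasing, and $F(k)-F(k-1)\le F/k$. Let $G$ consist of $k-1$ uniform draws and their outcomes, with fresh noise. Then
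$$I(\theta;\mathcal H_T)\le I(\theta;G)+\sum_{i=1}^TI(\theta;y_i\mid G)\le F+TF/k=(1+r)F .$$

**Step 2 (Prediction error).** Draw $\theta'$ from the true posterior given $G$. It has law $p$, so data processing gives $S'=I(\theta';\mathcal H_T)\le I(G;\theta)\le F$. Jensen's inequality and (5), applied conditionally on $G$, give
$$\sum_i\mathbb E\|A_i(\theta-\bar\theta)\|^2\le2\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(A_i\theta\mid G)\le8\Gamma^2TF/k .$$
By Lemma 9, some step $i$ satisfies
$$\tfrac12ke_i\le rF+8\Gamma^2F+\frac{\Gamma^2k}{2r^2}+2\Gamma\varepsilon'k .$$

**Step 3 (Comparison with OPT).** At that step, $\mathcal H_{i-1}$ predicts every candidate's response with mean squared error at most $e_i+\delta'$. Apply (4) to an optimal design with $U=\mathcal H_{i-1}$:
$$\mathrm{OPT}\le(1+2r+8\Gamma^2)F+\frac{\Gamma^2k}{2r^2}+2\Gamma\varepsilon'k+\frac{k\delta'}2 .$$
Choose $\varepsilon'$ and $\delta'$ so that the last two terms total at most $\delta/2$. Squared prediction errors lie in $[0,4\Gamma^2]$. Polynomially many rollouts therefore make all selections $\delta'$-optimal, except with probability $\delta/(k\Gamma^2)$. Since $\mathrm{OPT}\le k\Gamma^2/2$, this failure costs at most a further $\delta/2$. □

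*Proof of Proposition 8.* Information decreases with noise, so $K_\Gamma\le\mathrm{EIG}\le H(X)$.

Run (3) along the design with noiseless simulated outcomes, $T=k$ and $\eta=1/(2\Gamma^2)$. Given $\theta$, draw $\theta'$ from the optimal tilt of Proposition 1 at noise level $\Gamma$. Convexity gives $S'\le\mathbb E D_{\rm KL}(q_X\|\mu)$. For $\varepsilon'\le1/(4\Gamma k)$, Lemma 9 yields $\mathcal E\le4\Gamma^2K_\Gamma+1$.

An integer variable $Z$ with $\mathbb E|Z|\le a$ has entropy at most $\omega(a)=a(2+\log(1+1/a))$. To see this, bound $H(|Z|)$ by the entropy of a geometric variable and add $a\log2$ for the sign. The function $\omega$ is increasing and concave.

Take $Z=X_i-\operatorname{round}(\hat x_i)$. Then $|Z|\le Z^2\le4(X_i-\hat x_i)^2$, so $H(X_i\mid X_{<i})\le\omega(4e_i)$. Hence
$$H(X)\le k\,\omega(4\mathcal E/k)\le C(\Gamma^2K_\Gamma+1)\log(2k).$$

For selection, build the $k$-step list greedily with this noiseless filter, to tolerance $1/k$, and return it. At the step with the smallest $e_i$, every candidate has conditional entropy at most $\omega(4(\mathcal E+1)/k)$ given $X_{<i}$. The chain rule gives $\mathrm{OPT}\le2k\,\omega(4(\mathcal E+1)/k)$. The bound on $\mathcal E$ and $K_\Gamma\le\mathrm{EIG}$ finish the proof. □

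## C PROOFS FOR ERROR ANALYSIS

### C.1 Proof of Theorem 3

No linear tilt multiplies the mass of a response $x$ by more than $e^{\Lambda^*(x)}$. We will gather the mass of $\mu$ into random clusters of weight much smaller than $e^{-\Lambda^*(x)}$, and show that no algorithm sees two points of one cluster. Auxiliary coordinates place the prior on a sphere, where every denoiser call is a linear tilt.

**Step 1 (Parameters).** For a large absolute constant $C_0$, set
$$B=C_0\Theta^3,\quad M=B^9,\quad L=\lceil\log_2(e^{2\beta}B^4)\rceil,\quad n=2^L,\quad D=m+L,\quad\rho=R\sqrt L .$$
Put $\Delta=ND\beta(1+\rho/\varepsilon)/B$. Since $L\le10\beta\log B$, we have $N\Delta\le C\Theta^{5/2}(\log B)^{3/2}/B$. The choice of $C_0$ thus makes $N\Delta$ smaller than any prescribed constant. In particular, $N,L,\beta\le B/3$. We will also use $0\le\Lambda^*(x)\le\log(1/\mu(x))\le\beta$ on $\mathcal X$.

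**Step 2 (Lifting to a sphere).** Let $\gamma(x)=1-\sqrt{1-\|x\|^2/R^2}\in[0,1]$. For $s\in\{\pm1\}^L$, $j\le L$ and the $j$th unit vector $\mathbf e_j$, define
$$\theta(s,x,j)=\big(x,\ Rs-R\gamma(x)s_j\mathbf e_j\big).$$
This vector has norm $\rho$. For any prior on this sphere, $\mathsf D(v,t)$ is the mean of the tilt by $z=v/t$.

A *point* is a triple $\omega=(s,x,\tau)$, with a mark $\tau\in[0,1]$. Let $\lambda$ be the product law with $s$ and $\tau$ uniform and $x\sim\mu$. For a label $c\in\varphi(\mathcal X)$, write $\mu(c)$ for its probability and $\lambda_c=\lambda(\cdot\mid\varphi(x)=c)$. Let $Q_\omega$ be the law of $\theta(s,x,j)$ for uniform $j$. Define
$$\nu=\int Q_\omega\,d\lambda,\qquad g_z(\omega)=\frac{\int e^{z\cdot\theta}\,dQ_\omega}{\int e^{z\cdot\theta}\,d\nu},\qquad\text{so that}\quad\int g_z\,d\lambda=1 .$$

**Step 3 (A bound for all tilts).** Write $z=(h,w/R)$ and $s^*=\operatorname{sign}(w)$, with $\operatorname{sign}(0)=1$. We claim that
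$$\int_{s\ne s^*}g_z\,d\lambda_c\le L^2e^{\ell(c)}.\tag{6}$$
By symmetry, assume $w\ge0$. We have $z\cdot\theta=h\cdot x+w\cdot s-\gamma(x)w_js_j$. Keeping only the index $j$ of the smallest $w_j$ gives
$$\int e^{z\cdot\theta}d\nu\ge\frac{e^{\Lambda(h)-\min_jw_j}}L\cdot2^{-L}\sum_se^{w\cdot s}.$$
For $s\ne s^*$, let $\bar w(s)=\max\{w_i:s_i=-1\}$. Both $\min_jw_j$ and every $-\gamma(x)w_js_j$ are at most $\bar w(s)$. With the product law $\pi(s)\propto e^{w\cdot s}$, it follows that
$$2^{-L}g_z(s,x,\tau)\le L\,e^{\Lambda^*(x)}\,\pi(s)\,e^{2\bar w(s)}.$$
Finally, $\pi(s_i=-1)=1/(1+e^{2w_i})$, so
$$\sum_{s\ne s^*}\pi(s)e^{2\bar w(s)}\le\sum_i\pi(s_i=-1)e^{2w_i}\le L .$$
This proves (6).

**Step 4 (The random instance).** Put $u(c)=e^{-\ell(c)}/M$. Independently for each label $c$, draw a Poisson number of *parents* with mean $\mu(c)/u(c)$. Each parent independently produces a Poisson process of points with intensity $nu(c)\lambda_c$. Let $\Pi$ be the set of all points, and define the finite measure
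$$P=\frac\nu\beta+\frac1n\sum_{\omega\in\Pi}Q_\omega .$$
Let $a(c)$ be $u(c)$ times the number of parents with label $c$. Given the parents, the mass $P(x)$ of a response $x$ with label $c$ has mean
$$\bar P(x)=\mu(x\mid c)\big(\mu(c)/\beta+a(c)\big)$$
and variance at most $\bar P(x)/n$.

The sum $U=\sum_ca(c)$ has mean $1$ and variance at most $1/M$. The sum $W=\sum_ca(c)\ell(c)$ has mean $\bar\ell=\mathbb E_\mu\ell(\varphi(X))$ and variance at most $\beta^2/M$. By Chebyshev's inequality, the event
$$|U-1|\le\frac1B,\qquad W\le\bar\ell+1,\qquad\Big|\frac{P(x)}{\bar P(x)}-1\Big|\le\frac1B\quad\text{for all }x\tag{7}$$
fails with probability at most $(B^2+\beta^2)/M+B^2\beta e^{2\beta}/n\le2/B$.

Condition on (7). Define the prior by reweighting $P$ with the factor $\bar P(x)/P(x)$ and normalizing. Its response law is proportional to $\bar P$, which proves claim 1.

The label law is proportional to $\mu(c)/\beta+a(c)$, with normalizer $1/\beta+U\in[1,3]$. Every nonzero $a(c)$ is at least $u(c)$. Hence
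$$H(\varphi(X))\le\log3+\sum_c\frac{\mu(c)}\beta\log\frac\beta{\mu(c)}+\frac{W+U\log M}{1/\beta+U}\le\bar\ell+\log M+5 .$$
This proves claim 2.

Define $\widehat{\mathsf D}$ by adding to the exact denoiser, independently at each rational input, a uniform vector in $[-\varepsilon/\sqrt D,\varepsilon/\sqrt D]^D$. Shifting this uniform law by a vector $v$ changes it by at most $D\|v\|/(2\varepsilon)$ in total variation.

**Step 5 (Exposed sets).** We may assume that the algorithm draws its samples first and never repeats a call. Let $z_i$ be the tilt of its $i$th call. Define $E_{-1}=\emptyset$ and
$$E_0=\{\tau\le B^2/n\},\qquad E_i=E_{i-1}\cup\{g_{z_i}>n/B^2\}\cup\{s=s^*(z_i)\}.$$
For every sequence of calls and every label $c$, Markov's inequality and (6) give
$$n\lambda(E_N)\le B^2+N(B^2+1)\le B^3,\tag{8}$$
$$nu(c)\lambda_c(E_N)\le\frac{B^2+N(B^2L^2+1)}M\le B^{-4}.\tag{9}$$

Let $f_z(\omega)$ be the mean of $Q_\omega$ tilted by $z$, so $\|f_z\|\le\rho$. The denoiser of the normalized $P$ is $Z(f_z)/Z(1)$, where
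$$Z(f)=\frac1\beta\int g_zf\,d\lambda+\frac1n\sum_{\omega\in\Pi}g_z(\omega)f(\omega).$$
For call $i$, let $\tilde Z(f)$ be the same expression with the contribution of $\Pi\setminus E_i$ replaced by $\int_{E_i^c}g_zf\,d\lambda$.

We compare the real interaction with three experiments. None is conditioned on (7), and each adds fresh uniform noise to its answers.

- **(I)** Each sample comes from $\nu$ with probability $1/(1+\beta)$. Otherwise it comes from $Q_\omega$, where $\omega$ is the unused point of $\Pi\cap E_0$ with the smallest mark, or from $\nu$ if no such point remains. Calls are answered by $Z(f_z)/Z(1)$.
- **(II)** As (I), but calls are answered by $\tilde Z(f_z)/\tilde Z(1)$.
- **(III)** As (II), but $\Pi$ is a Poisson process of intensity $n\lambda$.

Experiment (III) does not depend on $\varphi$. By Step 1, claim 3 follows once we show that each successive change costs $O(\Delta)$ in total variation.

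**Step 6 (Real interaction to (I)).** Removing the conditioning costs $2/B$. Now fix parents and unmarked points satisfying (7). Undoing the reweighting changes every tilt of the prior by $O(1/B)$ in total variation. It therefore changes the denoiser by $O(\rho/B)$, at a total cost of $O(\Delta)$.

Ordering $\Pi$ by its marks samples it uniformly without replacement. Since $|\Pi|/n=1+O(1/B)$, changing the mixing weight and sampling without replacement cost $O(N/B+N^2/n)$. Finally, $|\Pi\cap E_0|$ has unconditional mean $B^2$ and variance at most $2B^2$. It is smaller than $N$ with probability $O(B^{-2})$.

**Step 7 (The unexposed points in (II)).** Call a parent *seen* at time $i$ if it has a point in $E_i$. Let $\mathcal F_i$ record the interaction so far, the points in $E_i$, and their parents. In (II), the answers use only exposed points, and $E_{i+1}$ is determined by $\mathcal F_i$ and the algorithm's coins.

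By induction on $i$, Poisson thinning and independence on disjoint sets give the following description conditionally on $\mathcal F_i$:

- The numbers of unseen parents are independent Poisson variables with means $\frac{\mu(c)}{u(c)}e^{-nu(c)\lambda_c(E_i)}$.
- Every parent, seen or unseen, has an independent Poisson process of intensity $nu(c)\lambda_c$ on $E_i^c$.

The conditional mean number of parents first seen at time $i$ is at most $n\lambda(E_i\setminus E_{i-1})$. By (8), the expected number ever seen is at most $B^3$.

**Step 8 ((I) to (II)).** Fix call $i$, write $g=g_{z_i}$, and let $f$ be a scalar or vector function determined by the call, with $\|f\|\le1$. On $E_i^c$ we have $g\le n/B^2$, and (6) gives $u(c)\int_{E_i^c}g\,d\lambda_c\le L^2/M$. We bound $Z(f)-\tilde Z(f)$ under (II).

The unexposed points of seen parents contribute at most $B^3L^2/M\le B^{-4}$ in expected norm. By Step 7 and (9), the conditional mean contribution of unseen parents is within $B^{-4}$ of $\int_{E_i^c}gf\,d\lambda$. By the compound Poisson formula, its total conditional variance is at most
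$$\sum_c\frac{\mu(c)}{u(c)}\Big[\Big(u(c)\int_{E_i^c}g\,d\lambda_c\Big)^2+\frac{u(c)}n\int_{E_i^c}g^2\,d\lambda_c\Big]\le\frac{L^2}M+\frac1{B^2}.$$
Hence $\mathbb E\|Z(f)-\tilde Z(f)\|\le2/B$.

Apply this to $f=1$ and $f=f_{z_i}/\rho$. Since $Z(1)\ge1/\beta$ and $\|\tilde Z(f_{z_i})/\tilde Z(1)\|\le\rho$, the two noiseless answers differ by at most $4\rho\beta/B$ in expectation. Couple (I) and (II) with the same $\Pi$ and samples, and couple each pair of noisy answers maximally. They diverge with probability at most
$$N\cdot\frac D{2\varepsilon}\cdot\frac{4\rho\beta}B\le2\Delta .$$

**Step 9 ((II) to (III)).** Let $V=E_i\setminus E_{i-1}$, and condition on the past. Unseen parents with exactly one point in $V$ produce a Poisson process on $V$. Its intensity on label $c$ is $ne^{-nu(c)\lambda_c(E_i)}\lambda$. Complete it to intensity $n\lambda$ with independent additional points.

The completed process equals $\Pi\cap V$ unless one of three events occurs:

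- An additional point appears. By (9), this has probability at most $B^{-4}n\lambda(V)$.
- An unseen parent has at least two points in $V$. This has probability at most $\sum_c\frac{\mu(c)}{u(c)}(nu(c)\lambda_c(V))^2\le B^{-4}n\lambda(V)$.
- A seen parent has a point in $V$. For each seen parent, these probabilities sum to at most $B^{-4}$ over all steps, by (9).

By (8) and Step 7, the total probability over $i=0,\dots,N$ is at most $3/B$. This proves claim 3. □

### C.2 Proof of Corollary 4

(a) For the identity map, $\mathrm{EIG}\le H(X)\le K_0(\mu)+C\log\Theta$. A sound algorithm stays below this bound with probability at least $0.9$. By claim 3, it does so with probability at least $0.8$ on the random instance of a constant map, and hence on some realization of it. That realization has response law $\mu$.

(b) The Cramér transform is additive over independent blocks, so $K_0(\mu^{\otimes b})=bK_0(\mu)$. Also $\log\Theta=o(b)$, so (a) gives the upper bound. For the lower bound, estimate the steering cost at noise level $1/b$ to within $1$, and subtract $1$. This takes polynomially many calls and is sound for the noiseless experiment by Theorem 2. The cost being estimated equals $bK_{1/b}(\mu)=(K_0(\mu)-o(1))b$.

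(c) Rescale to $\sigma=1$. Let $X'=\bar x(X)$ and
$$\mu'=\Big(1-\frac1{2\beta}\Big)\mathrm{Law}(X')+\frac1{2\beta}\,\mu .$$
Since $\mu'\ge\mu/(2\beta)$, its Cramér transform is at most $\Lambda^*+\log(2\beta)$. By DV, $\Lambda^*(\bar x(x))\le D_{\rm KL}(q_x\|\mu)$. Therefore $K_0(\mu')\le K_1(\mu)+1+\log(2\beta)$. The parameter $\beta$ of $\mu'$ is at most $2\beta$, so (a) gives the stated bound.

Let $U=X'+\zeta'$ with fresh noise, and put $I'=I(X';U)$. The I-MMSE formula (Guo et al., 2005) states that $I'=\frac12\int_0^1\mathrm{mmse}(X'\mid\sqrt sX'+\zeta')\,ds$. The integrand is nonincreasing, so $\mathbb E\|X'-\mathbb E[X'\mid U]\|^2\le2I'$. Now (4), with $f(U)=\mathbb E[X'\mid U]$, gives
$$\mathrm{EIG}(\mu)\le I'+\mathbb E\|X-X'\|^2+2I'\le3I'+2K_1(\mu).$$
Concavity of EIG in the response law completes the proof. □

### C.3 Proof of Theorem 7

Let $m=bd$, and let the candidates be the $m$ response coordinates. Let $\mu$ be an equal mixture of two types:

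- *Cube type:* $X$ is uniform on $\{\pm d^{-1/2}\}^m$.
- *Hadamard type:* each of the $b$ blocks of $X$ is independently uniform on the $2d$ signed rows of a $d\times d$ Hadamard matrix.

A cube block has norm $1$, while the rows are orthogonal with norm $\sqrt d$. Its coefficients in the rows thus have $\ell_2$ norm $d^{-1/2}$ and $\ell_1$ norm at most $1$. Every $x\in\mathcal X$ is therefore the mean of a law on Hadamard-type points. Each such point has mass $\frac12(2d)^{-b}$, so DV gives
$$\Lambda^*(x)\le\log2+b\log(2d)\qquad\text{for all }x\in\mathcal X.\tag{10}$$
Here $\beta=O(bd)$ and $\log\Theta=O(b\log d)$, so the instances of Theorem 3 have dimension $O(bd)$.

Measuring a cube coordinate $d$ times is equivalent to observing a uniform sign in unit noise. By (5), this yields at least $1/4$ nat.

(a) Measure each coordinate $d$ times, so $k=bd^2$. Conditioning on the type gives $\mathrm{EIG}\ge bd/8=\alpha k/8$. Corollary 4(a) and (10) bound the output by $Cb\log d=C\alpha^2k\log(1/\alpha)$.

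(b) Choose a uniform set $S$ of $b\sqrt d$ coordinates. Apply Theorem 3 to the map $\varphi_S$ that records the type and the coordinates outside $S$. By (10), $H(\varphi_S(X))\le Cb\log d$. Given a label of cube type, the coordinates in $S$ are independent and uniform.

We first bound the algorithm's EIG. Under the constant map, its output is independent of $S$. By claim 3, under $\varphi_S$ it places at most $k/\sqrt d+k/N\le2bd$ measurements in $S$ in expectation. Given a cube label, each of these yields at most $1/(2d)$ nats, and all other measurements yield none. Given a Hadamard label, the remaining entropy is at most $b\log(2d)$. The expected EIG of the returned design is therefore at most
$$Cb\log d+b+b\log(2d)=O(b\log d).$$

We next bound OPT. Apply claim 3 to the algorithm that reports the type of one sample. It shows that the mass of the cube type averages at least $0.4$ over the random instance. This mass is therefore at least $0.2$ with probability at least $1/4$. On that event, measuring each coordinate of $S$ exactly $d$ times uses $k$ measurements and gives
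$$\mathrm{OPT}\ge0.2\cdot\frac{b\sqrt d}4=\frac{\alpha k}{20}.$$
Conditioning on this event raises the algorithm's expected EIG by a factor of at most $4$. Some instance in the event therefore has expected EIG at most $Cb\log d=C\alpha^{3/2}k\log(1/\alpha)$. □
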